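# Dimension versus margin for embedding a total order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study representations of a total order on $n$ items by the signs of inner products of vectors in the unit ball of $\mathbb R^d$, with margin $\gamma$. Two dimensions give a margin of order $1/n$, and $O(\log^3 n)$ dimensions give the optimal order $1/\log n$. In between, sphere packing forces $d\gtrsim\Lambda$, where $\Lambda=\log n/\log(e/\gamma)$. We show that the least possible dimension satisfies $\Lambda^2\lesssim d\lesssim\Lambda^3$ whenever $1/n\le\gamma\le c/\log^2 n$. Thus margin $n^{-\varepsilon}$ is attainable in a dimension independent of $n$, but the packing bound is not attainable. We deduce bounds on the approximate rank of the triangular matrix at large error, on low-precision embeddings, and on embeddings of hierarchies. The exact exponent, between 2 and 3, remains open.

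**Keywords:** ranking, margin complexity, sign-rank, approximate rank, threshold functions, skew-symmetric matrices.

## 1 Introduction

Let $u_1,\dots,u_n,v_1,\dots,v_n$ be vectors in the unit ball of $\mathbb R^d$. We say that they *embed the order on $[n]$ with margin $\gamma>0$* if
$$\langle u_i,v_j\rangle\ge\gamma\quad\text{for } i\ge j,\qquad \langle u_i,v_j\rangle\le-\gamma\quad\text{for } i<j. \tag{1.1}$$
The goal is to determine the least dimension $d(n,\gamma)$ in which this is possible. The problem arises in two settings.

- *Learning with linear classifiers.* Condition (1.1) realizes the threshold functions on $n$ points as halfspaces. The dimension counts features, and the margin governs the mistake bound of the perceptron.
- *Ranking and retrieval.* Dual encoders and attention heads compare two objects through an inner product. If such a model must tell which of two items ranks higher, the margin measures how much rounding or noise it tolerates.

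The two ends of the trade-off are well understood. The scores $\sin(\pi(i-j+\frac12)/n)$ give margin at least $1/n$ in the plane. The best margin in any dimension is asymptotic to $\pi/(2\log n)$ [10], and a random projection preserves it up to a constant in dimension $O(\log^3 n)$ [2]. Since the $u_i$ are $2\gamma$-separated, we also have $n\le(1+1/\gamma)^d$, and hence
$$d(n,\gamma)\ \ge\ \Lambda,\qquad\text{where}\quad \Lambda:=\frac{\log n}{\log(e/\gamma)}. \tag{1.2}$$

To our knowledge, no better bounds were known for intermediate margins. If the relation $i\ge j$ is replaced by $i=j$, then spherical codes attain (1.2) up to a constant factor. This leaves two questions for orders. Can (1.2) be attained? If not, is the dimension at least bounded by a function of $\Lambda$ alone?

**Contributions.** The first answer is no and the second is yes.

- We construct embeddings of dimension $O(\Lambda^3)$ (Theorems 1 and 3). In particular, dimension $O(\varepsilon^{-3})$ suffices for margin $n^{-\varepsilon}$.
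- We prove that $d(n,\gamma)\gtrsim\Lambda^2$ for all $n$ and $\gamma$ (Theorem 2), which squares the packing bound.
- We derive corresponding bounds for approximate rank and for embeddings with $b$-bit coordinates, and extend the construction to all rooted forests (Section 6).

These results determine $d(n,\gamma)$ up to a polynomial. We do not determine the exponent.

**Outline.** Section 2 reviews related work, and Section 3 explains the two main ideas. The theorems are stated in Section 4 and proved in Section 5, with the proofs of the lemmas in the appendix. Section 6 gives consequences and Section 7 concludes.

**Notation.** Logarithms are natural unless a base is shown, and $n\ge2$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Vector norms are Euclidean. For positive semidefinite (PSD) matrices $A,B$, the $l$-th largest eigenvalue of $AB$ is $\lambda_l(AB)$. The set of probability distributions on $[n]$ is $\Delta_n$. Shannon entropy is $H$, and relative entropy is $\mathrm{KL}$.

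## 2 Related work

### 2.1 Margin and dimension

Ben-David et al. [5] and Forster [9] proved limitations on embedding concept classes into halfspaces of low dimension or large margin. Forster et al. [10] computed the optimal margin for thresholds. For this class each resource is cheap on its own, and the difficulty lies in having both.

The joint question has recently been studied in retrieval. Weller et al. [17] give a packing bound for top-$k$ retrieval with a margin. Bangachev et al. [4] study the best margin as a function of the dimension, in particular for top-$k$ relevance matrices. Gokhale et al. [12] study the dimension needed to represent reachability in hierarchies.

### 2.2 Approximate rank

Suppose in addition that all scores have absolute value between $1$ and $M$. For constant $M$, Alon et al. [1] showed that the least rank lies between $\Omega(\log^2 n)$ and $O(\log^3 n)$; see also [13]. The factorization-norm method behind this lower bound gives $(\log n/M)^2$ in general [14]. It says nothing about (1.1), where the ratio between scores can be $1/\gamma\gtrsim\log n$. Their upper bound is the building block of our construction.

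### 2.3 Techniques

A matrix of score differences $z_i-z_j$ is skew-symmetric of rank at most two, a fact exploited for ranking in [11, 7]. We use such a matrix as a correction term. The correction is the signed area that appears in the Heisenberg group law. Reusing coordinates across scales goes back to Assouad [3].

Our lower bound normalizes the vectors after a change of basis, as Forster does [9]. Lovett [15] and Rothvoss [16] use rectangles with a biased mean to analyze low-rank matrices. Our Gaussian reweighting is the Hubbard–Stratonovich identity, and is related to stochastic localization [8]. The main new step is to optimize the basis together with a distribution on the items, using the margin to keep that distribution spread out.

## 3 Problem setup and main ideas

Write $\gamma(n,d)$ for the best margin in (1.1) in dimension $d$. We set $d(n,\gamma)=\infty$ if no embedding exists. The *dynamic range* of an embedding is the ratio of its largest to its smallest absolute score.

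An *$(N,r,M,R)$-block*, with $N\ge2$, is a skew-symmetric matrix $G\in\mathbb R^{N\times N}$ together with vectors $p_a,p'_a\in\mathbb R^r$ such that
$$G_{aa'}=\langle p_a,p'_{a'}\rangle,\qquad \|p_a\|^2,\ \|p'_a\|^2\le R,\qquad 1\le G_{aa'}\le M\ \text{ for } a>a'.$$

### 3.1 Main idea of the construction

A block compares two digits in base $N$. To compare words of $m$ digits, one can weight the digits geometrically and give each its own $r$ coordinates. The dimension then grows with $m$.

If all digits share the same coordinates, the common prefix of two words interacts with their later digits. These cross terms can be far larger than the term that decides the order. However, skew-symmetry allows them to be cancelled by a difference $z_i-z_j$, which costs only two more coordinates. This is Algorithm 1.

> **Algorithm 1** (Order embedding)
>
> 1. **Input:** an $(N,r,M,R)$-block and an integer $m\ge1$.
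> 2. Identify the $N^m$ items with the words $i=(i_0,\dots,i_{m-1})\in[N]^m$ in lexicographic order. Set $\rho=1/(10M)$ and $\eta=\rho^{2m-2}/4$.
> 3. For each item, compute $z_i=\sum_{0\le s<t<m}\rho^{s+t}G_{i_si_t}$.
> 4. **Output:** the following vectors in $\mathbb R^{r+2}$:
> $$u_i=\frac{1}{\sqrt{3R}}\Big(\sum_t\rho^tp_{i_t},\ z_i+\eta,\ 1\Big),\qquad v_j=\frac{1}{\sqrt{3R}}\Big(\sum_t\rho^tp'_{j_t},\ 1,\ -z_j\Big).$$

### 3.2 Main idea of the lower bound

For an invertible matrix $T$, the unit vectors
$$x_i=\frac{Tu_i}{\|Tu_i\|},\qquad y_j=\frac{T^{-\top}v_j}{\|T^{-\top}v_j\|} \tag{3.1}$$
have the same sign pattern as (1.1). For $\alpha,\beta\in\Delta_n$, put
$$X_\alpha=\sum_i\alpha_ix_ix_i^\top,\qquad Y_\beta=\sum_j\beta_jy_jy_j^\top.$$
Then $\operatorname{tr}(X_\alpha Y_\beta)$ is the mean of $\langle x_i,y_j\rangle^2$ for independent $i\sim\alpha$ and $j\sim\beta$. We bound this quantity from both sides.

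1. *The order makes it small.* Starting from any distribution of high entropy, a reweighting that costs $O(k)$ in relative entropy brings it down to $O(1/k^2)$.
2. *The margin keeps it large.* For a suitable basis and starting distribution, it stays of order at least $1/d$ under every reweighting of cost at most $c\Lambda$.

Taking $k$ of order $\Lambda$ gives $d\gtrsim\Lambda^2$. The second statement describes the case where $X_\alpha Y_\beta$ has a flat spectrum. The proof handles a general spectrum one dyadic scale at a time.

## 4 Theoretical results

### 4.1 Analysis of Algorithm 1

**Theorem 1 (construction).** *There is an absolute constant $C$ such that the following holds for all integers $h,m\ge1$ and $n\le2^{hm}$. The order on $[n]$ has an embedding of dimension at most $Ch^3$, with margin at least $400^{1-m}/(24h)$ and dynamic range at most $20^{2m-1}$.*

The dimension does not depend on $m$. The case $m=1$ is the known embedding with margin of order $1/\log n$.

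### 4.2 Lower bound and trade-off

**Theorem 2 (lower bound).** *There is an absolute constant $c>0$ such that every embedding satisfying (1.1) has*
$$d\ \ge\ c\left(\frac{\log n}{\log(e/\gamma)}\right)^2.$$

We have not optimized the constant, which is very small. Combining the two theorems gives our main result.

**Theorem 3 (trade-off).** *If $1/n\le\gamma\le(48\log_2n)^{-2}$, then*
$$\Lambda^2\ \lesssim\ d(n,\gamma)\ \lesssim\ \Lambda^3.$$
*Moreover, there are absolute constants $c,C>0$ such that, for all $n,d\ge2$,*
$$c\,d^{-1/3}\,n^{-C/d^{1/3}}\ \le\ \gamma(n,d)\ \le\ e\,n^{-c/\sqrt d}.$$

**Example 1.** Fix $\varepsilon\in(0,1]$, let $\gamma=n^{-\varepsilon}$, and let $n$ be large. The least dimension lies between $\Omega(\varepsilon^{-2})$ and $O(\varepsilon^{-3})$. Packing and random projection give $\Omega(\varepsilon^{-1})$ and $O(\log^3n)$.

**Example 2.** Margin $1/\operatorname{polylog}n$ requires dimension $\Omega((\log n/\log\log n)^2)$. In dimension $O(\log n)$, the margin is at most $\exp(-\Omega(\sqrt{\log n}))$. In that dimension the equality relation has constant margin.

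**Remark 1.** By Lemma 2 below, a block with constant $M$ and rank $o(\log^3N)$ would improve the upper bound in Example 1 to $o(\varepsilon^{-3})$. A cubic lower bound in Theorem 2 would therefore also close the gap between $\log^2n$ and $\log^3n$ in [1].

## 5 Proofs

### 5.1 Proof of Theorem 1

The two lemmas below are proved in Appendix B.

**Step 1: One digit.** The first lemma is the upper bound of [1] in skew-symmetric form.

**Lemma 1.** *For every integer $h\ge1$, there is a $(2^h,r,2,2h)$-block with $r\lesssim h^3$.*

**Step 2: Many digits in the same coordinates.**

**Lemma 2.** *Algorithm 1 embeds the order on $[N^m]$ in dimension $r+2$, with margin at least $(10M)^{2-2m}/(12R)$ and dynamic range at most $(10M)^{2m-1}$.*

**Step 3: Putting it together.** Apply Lemma 2 to the block of Lemma 1, with $M=2$ and $R=2h$, and keep the first $n$ items. ∎

### 5.2 Proof of Theorem 2

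Fix an embedding satisfying (1.1). Let $\mathcal S=\{1,2,4,\dots\}\cap[1,d]$, and for $s\in\mathcal S$ set
$$\theta_s=\frac1{40}\Big(\frac sd\Big)^{1/8},\qquad r_s=\frac{40s}{\theta_s^2}.$$
These weights satisfy
$$\sum_{s\in\mathcal S}\theta_s\le\frac{1}{40(1-2^{-1/8})}<\frac13. \tag{5.1}$$
The four lemmas below are proved in Appendix C.

**Step 1: Choosing a basis and a distribution.** This is the only step that uses the size of the margin.

**Lemma 3.** *There are an invertible $T$, a fully supported $\mu\in\Delta_n$ and an $s\in\mathcal S$ for which the vectors (3.1) satisfy the following.*

1. $H(\mu)\ge\frac12\log n$.
2. $\lambda_s(X_\mu Y_\mu)\ge\theta_s^2/s^2$.
3. *For each $\alpha\in\Delta_n$, there are PSD matrices $E_\alpha,E'_\alpha$, each of rank at most $480\,s\,\mathrm{KL}(\alpha\|\mu)/(\theta_s^3\Lambda)$, such that*
$$I+r_sX_\alpha+E_\alpha\succeq\tfrac12r_sX_\mu,\qquad I+r_sY_\alpha+E'_\alpha\succeq\tfrac12r_sY_\mu.$$

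We fix this choice of $T$, $\mu$ and $s$, and abbreviate $\theta=\theta_s$.

**Step 2: The mean squared score is large near $\mu$.**

**Lemma 4.** *If $\mathrm{KL}(\alpha\|\mu)+\mathrm{KL}(\beta\|\mu)\le\theta^3\Lambda/960$, then*
$$\operatorname{tr}(X_\alpha Y_\beta)\ge\frac{\theta^2}{20s}.$$

**Step 3: A rectangle of constant sign and small mean.** For a nonempty $J\subseteq[n]$, let $\mu^J$ be $\mu$ conditioned on $J$.

**Lemma 5.** *Let $k$ be a real number with $1\le k\le(\log n)/18$. There are sets $J,J'\subseteq[n]$, each of $\mu$-mass at least $e^{-k}/16$, such that $\langle x_i,y_j\rangle$ has constant sign on $J\times J'$ and*
$$\mathbb E_{i\sim\mu^J,\,j\sim\mu^{J'}}\,|\langle x_i,y_j\rangle|\le\frac\pi k.$$

**Step 4: From a small mean to a small second moment.** A few large scores could dominate the second moment on this rectangle. Because they all have the same sign, they can be suppressed while keeping $i$ and $j$ independent.

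**Lemma 6.** *For $1\le k\le(\log n)/18$, there are $\alpha,\beta\in\Delta_n$ such that*
$$\mathrm{KL}(\alpha\|\mu)+\mathrm{KL}(\beta\|\mu)\le24k,\qquad \operatorname{tr}(X_\alpha Y_\beta)\le\frac{26}{k^2}.$$

**Step 5: Putting it together.** Set $k=\theta^3\Lambda/23040$, so that $24k=\theta^3\Lambda/960$. Since $\Lambda\le\log n$, we have $k\le(\log n)/18$. If $k\ge1$, Lemmas 4 and 6 give
$$\theta^2k^2\le520\,s.$$
If $k<1$, the same inequality is trivial. Hence $\theta^8\Lambda^2\le520\cdot23040^2\,s$. Substituting $\theta^8=40^{-8}s/d$ and cancelling $s$ gives $\Lambda^2\lesssim d$. ∎

### 5.3 Proof of Theorem 3

The lower bound on $d(n,\gamma)$ and the upper bound on $\gamma(n,d)$ restate Theorem 2.

For the upper bound on $d(n,\gamma)$, apply Theorem 1 with
$$m=1+\Big\lfloor\frac{\log(1/\gamma)}{2\log400}\Big\rfloor,\qquad h=\Big\lceil\frac{\log_2n}{m}\Big\rceil.$$
Then $400^{1-m}\ge\sqrt\gamma$ and $24h\le48\log_2n\le1/\sqrt\gamma$, so the margin is at least $\gamma$. Also $m\gtrsim\log(e/\gamma)$, and $\gamma\ge1/n$ implies $\Lambda\gtrsim1$. Thus $h\lesssim\Lambda$.

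For the lower bound on $\gamma(n,d)$, let $C_0$ be the constant of Theorem 1. If $d\ge C_0$, take $h=\lfloor(d/C_0)^{1/3}\rfloor$ and $m=\lceil(\log_2n)/h\rceil$. The margin is then at least $n^{-9/h}/(24h)$. If $d<C_0$, use the planar embedding of Section 1. ∎

## 6 Approximate rank, precision and hierarchies

Let $\operatorname{rank}^M(n)$ be the least rank of a matrix $B\in\mathbb R^{n\times n}$ with $B_{ij}\in[1,M]$ for $i\ge j$ and $B_{ij}\in[-M,-1]$ for $i<j$. The next result replaces $M$ by $\log M$ in the factorization-norm bound $(\log n/M)^2$.

**Corollary 1.** *For $20\le M\le n$,*
$$\Big(\frac{\log n}{\log M}\Big)^2\lesssim\operatorname{rank}^M(n)\lesssim\Big(\frac{\log n}{\log M}\Big)^3.$$

*Proof.* For the upper bound, use Theorem 1 with the largest $m$ such that $20^{2m-1}\le M$, and with $h=\lceil(\log_2n)/m\rceil$.

For the lower bound, let $B$ be such a matrix, of rank $r$. Any factorization of $(B-B^\top)/2$ through $\mathbb R^{2r}$ is an $(n,2r,M,R)$-block for some $R$. Apply Lemma 2 and then Theorem 2, and let $m\to\infty$. This gives $2r+2\ge c\,(\log n/(2\log10M))^2$. ∎

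Next, let $d_b(n)$ be the least dimension in which the strict sign pattern of (1.1) is realized by integer vectors with entries in $[-2^b,2^b]$, where $b\ge1$. Counting shows only that $d_b(n)\gtrsim(\log n)/b$.

**Corollary 2.** *For $n\ge16$,*
$$d_b(n)\gtrsim\Big(\frac{\log n}{b+\log\log n}\Big)^2.$$
*If $C\log\log n\le b\le\log_2n$ for a suitable absolute constant $C$, then $d_b(n)\lesssim((\log n)/b)^3$.*

*Proof.* After scaling, an integer embedding of dimension $d$ has margin at least $1/(d4^b)$. The lower bound is immediate if $d\ge\log^2n$, and otherwise follows from Theorem 2.

For the upper bound, apply Theorem 3 with $\gamma=2^{-b/2}$. Round each coordinate toward zero to a multiple of $2^{-b}$. Each score changes by at most $2\sqrt d\,2^{-b}$. Since $d\lesssim\log^3n$, this is less than $\gamma$ when $C$ is large. Now multiply all vectors by $2^b$. ∎

For example, coordinates with $O(\log\log n)$ bits require $\log^{2-o(1)}n$ bits per item in total. Two high-precision coordinates require only $O(\log n)$ bits.

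**Corollary 3.** *Fix $\varepsilon\in(0,1]$. For all large $n$, the ancestor relation of every rooted forest on $n$ nodes is realized by signs of inner products in the unit ball of dimension $O(\varepsilon^{-6})$, with margin $n^{-\varepsilon}$.*

*Proof.* Number the nodes in depth-first order, so that the subtree of $j$ is an interval $[j,j')$ with $j'\le n+1$. By Theorem 3, the order on $[n+1]$ embeds with margin $n^{-\varepsilon/2}$ in dimension $O(\varepsilon^{-3})$. The score
$$\langle u_i\otimes u_i,\,-v_j\otimes v_{j'}\rangle=-\langle u_i,v_j\rangle\langle u_i,v_{j'}\rangle$$
is at least $n^{-\varepsilon}$ if $j\le i<j'$, and at most $-n^{-\varepsilon}$ otherwise. ∎

## 7 Conclusion and future directions

The dimension needed to embed a total order with a prescribed margin is polynomial in the packing bound, with an exponent between 2 and 3. The main remaining problem is to find this exponent. Lemmas 3 and 4 use only the diagonal condition $\langle u_i,v_i\rangle\ge\gamma$, so they may also apply to other relations of small sign-rank. It would be useful to derandomize Lemma 1 at the same rank, and to avoid the squaring of the dimension in Corollary 3.

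## Appendix A: Standard tools

**Johnson–Lindenstrauss lemma** (see [2]). Given $L\ge2$ vectors and $\varepsilon\in(0,1/2)$, there is a linear map $\Pi$ into dimension $O(\varepsilon^{-2}\log L)$ such that
$$|\langle\Pi w,\Pi w'\rangle-\langle w,w'\rangle|\le\varepsilon\|w\|\|w'\|$$
for all $w,w'$ among them.

**Hilbert's inequality.** For every $K$, the $K\times K$ matrix with zero diagonal and off-diagonal entries $1/(a-a')$ has spectral norm at most $\pi$.

**Eigenvalues of products.** For PSD matrices $A,B$, the eigenvalue $\lambda_l(AB)$ is nondecreasing in each factor with respect to $\preceq$. If $E$ is PSD of rank at most $t<l$, then
$$\lambda_l((A+E)B)\le\lambda_{l-t}(AB),$$
and likewise for the second factor. Both facts follow from Weyl's inequalities [6, Chapter III] applied to $B^{1/2}AB^{1/2}$ or $A^{1/2}BA^{1/2}$.

## Appendix B: Proofs of lemmas from Section 5.1

### B.1 Proof of Lemma 1

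Identify $[2^h]$ with the leaves of a complete binary tree of depth $h$, ordered from left to right. Let $\chi_a^+$ be the indicator vector of the internal nodes at which the path to $a$ turns right. Define $\chi_a^-$ in the same way for left turns. Then
$$\|\chi_a^+\|^2+\|\chi_a^-\|^2=h,\qquad \langle\chi_a^+,\chi_{a'}^-\rangle=\mathbf 1\{a>a'\}.$$

Apply the Johnson–Lindenstrauss lemma to these $2^{h+1}$ vectors with $\varepsilon=1/(8h)$. The resulting map $\Pi$ has target dimension $O(h^3)$ and changes each inner product by at most $1/8$. Set
$$p_a=\tfrac2{\sqrt3}(\Pi\chi_a^+,\,-\Pi\chi_a^-),\qquad p'_a=\tfrac2{\sqrt3}(\Pi\chi_a^-,\,\Pi\chi_a^+).$$
The matrix $G_{aa'}=\langle p_a,p'_{a'}\rangle$ is skew-symmetric. For $a>a'$, its entries lie in $\frac43[\frac34,\frac54]\subseteq[1,2]$. The squared norms are at most $\frac43(h+\frac14)\le2h$. ∎

### B.2 Proof of Lemma 2

The definition of a block forces $M,R\ge1$. Since $\rho\le1/10$,
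$$(1-\rho)^{-2}-1\le\tfrac52\rho=\frac1{4M}. \tag{B.1}$$
It follows that $|z_i|\le1/8$. Also $\eta\le1/4$. Before division by $\sqrt{3R}$, each output vector therefore has squared norm at most $R/0.81+(3/8)^2+1\le3R$. So the outputs lie in the unit ball.

We have $3R\langle u_i,v_j\rangle=A_{ij}+\eta$, where
$$A_{ij}=\sum_t\rho^{2t}G_{i_tj_t}+\sum_{s<t}\rho^{s+t}\big(G_{i_sj_t}+G_{i_tj_s}+G_{i_si_t}-G_{j_sj_t}\big).$$
The matrix $A$ is skew-symmetric.

Suppose that $i>j$, and let $\ell$ be the first position at which they differ. For $s<\ell$ we have $i_s=j_s$, so
$$G_{i_sj_s}=0,\qquad G_{i_sj_t}=G_{j_sj_t},\qquad G_{i_tj_s}=-G_{i_si_t}.$$
Thus every summand with an index below $\ell$ vanishes. Bounding the remaining entries of $G$ by $M$ and using (B.1), we get
$$|A_{ij}-\rho^{2\ell}G_{i_\ell j_\ell}|\le2M\rho^{2\ell}\big((1-\rho)^{-2}-1\big)\le\tfrac12\rho^{2\ell}.$$
Since $1\le G_{i_\ell j_\ell}\le M$, it follows that $2\eta\le A_{ij}\le M+\frac12$.

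Consequently $A_{ij}+\eta\ge\eta$ for $i\ge j$, and $A_{ij}+\eta\le-\eta$ for $i<j$. All these values are at most $2M$ in absolute value. The margin is at least $\eta/(3R)$, and the dynamic range is at most $2M/\eta\le(10M)^{2m-1}$. ∎

## Appendix C: Proofs of lemmas from Section 5.2

### C.1 Proof of Lemma 3

For a PSD matrix $X$ of trace one, define
$$\Psi(X)=\sum_{s\in\mathcal S}\frac{\theta_s}{r_s}\log\det(I+r_sX).$$
Since $0\le\log\det(I+rX)\le r$, (5.1) gives $0\le\Psi(X)\le1/3$.

Put $\tau=2/\Lambda$. For $\mu\in\Delta_n$ and invertible $T$, let
$$F(\mu,T)=\sum_i\mu_i\log\big(\|Tu_i\|\,\|T^{-\top}v_i\|\big)+\Psi(X_\mu)+\Psi(Y_\mu)-\tau H(\mu),$$
where $X_\mu$ and $Y_\mu$ depend on $T$ through (3.1). By Cauchy–Schwarz, $\|Tu_i\|\|T^{-\top}v_i\|\ge\langle u_i,v_i\rangle\ge\gamma$. Hence
$$F(\mu,T)\ge\log\gamma-\tau H(\mu), \tag{C.1}$$
and $F^*=\inf F$ is finite.

Choose $T$ with $\min_\mu F(\mu,T)\le F^*+1/3$, and let $\mu$ be an exact minimizer for this $T$. It has full support, because $t\log t$ has derivative $-\infty$ at $0$ and the other terms are smooth in $\mu$.

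**Part 1.** Evaluating $F$ at the uniform distribution and the identity matrix gives $F^*\le2/3-\tau\log n$. Together with (C.1), this yields
$$H(\mu)\ge\log n-\frac{\log(e/\gamma)}{\tau}=\frac12\log n.$$

**Part 2.** For every invertible $S$, we have $F(\mu,ST)\ge F(\mu,T)-1/3$. The two $\Psi$ terms change by at most $2/3$ in total, so
$$\sum_i\mu_i\log\big(\|Sx_i\|\,\|S^{-\top}y_i\|\big)\ge-1.$$
By Jensen's inequality,
$$\operatorname{tr}(SX_\mu S^\top)\,\operatorname{tr}(S^{-\top}Y_\mu S^{-1})\ge e^{-2}. \tag{C.2}$$

For $\delta>0$, put $\widetilde X=X_\mu+\delta I$ and $\widetilde Y=Y_\mu+\delta I$, and set
$$V=\widetilde X^{1/2}\widetilde Y\widetilde X^{1/2},\qquad S=V^{1/4}\widetilde X^{-1/2}.$$
Then $S\widetilde XS^\top=S^{-\top}\widetilde YS^{-1}=V^{1/2}$, so (C.2) implies $\operatorname{tr}V^{1/2}\ge1/e$. Let $\delta\to0$ and write $\sigma_l=\lambda_l(X_\mu Y_\mu)^{1/2}$. We obtain
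$$\frac1e\le\sum_{l=1}^d\sigma_l\le\sum_{s\in\mathcal S}s\,\sigma_s.$$
By (5.1), some $s\in\mathcal S$ has $s\sigma_s\ge\theta_s$. This is the $s$ of the lemma.

**Part 3.** Since $\mu$ is an interior minimizer, the derivative of $F(\cdot,T)$ at $\mu$ in the direction $\alpha-\mu$ is zero. Subtracting this derivative term by term gives
$$0\le F(\alpha,T)-F(\mu,T)=\tau\,\mathrm{KL}(\alpha\|\mu)-D(X_\alpha,X_\mu)-D(Y_\alpha,Y_\mu), \tag{C.3}$$
where
$$D(X',X)=\Psi(X)+\langle\nabla\Psi(X),X'-X\rangle-\Psi(X').$$

For $s'\in\mathcal S$, let $\zeta_{s',1},\dots,\zeta_{s',d}$ be the eigenvalues of
$$Z_{s'}=(I+r_{s'}X_\mu)^{-1/2}(I+r_{s'}X_\alpha)(I+r_{s'}X_\mu)^{-1/2}.$$
Differentiating the log-determinant shows that
$$D(X_\alpha,X_\mu)=\sum_{s'\in\mathcal S}\frac{\theta_{s'}}{r_{s'}}\sum_{l=1}^d\big(\zeta_{s',l}-1-\log\zeta_{s',l}\big).$$
Every summand is nonnegative, and the same holds for $D(Y_\alpha,Y_\mu)$. Moreover, $\zeta-1-\log\zeta>1/6$ for $\zeta<1/2$. By (C.3), the number of eigenvalues of $Z_s$ below $1/2$ is therefore at most
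$$\frac{6r_s\tau}{\theta_s}\,\mathrm{KL}(\alpha\|\mu)=\frac{480\,s}{\theta_s^3\Lambda}\,\mathrm{KL}(\alpha\|\mu).$$

Let $\Pi$ be the orthogonal projection onto the corresponding eigenvectors. Then $Z_s+\frac12\Pi\succeq\frac12I$. Conjugating by $(I+r_sX_\mu)^{1/2}$ gives the claim, with
$$E_\alpha=\tfrac12(I+r_sX_\mu)^{1/2}\,\Pi\,(I+r_sX_\mu)^{1/2}.$$
The argument for $Y_\alpha$ is identical. ∎

### C.2 Proof of Lemma 4

Write $r=r_s$, $P=I+rX_\alpha$ and $Q=I+rY_\beta$. By part 3 of Lemma 3, the ranks of $E_\alpha$ and $E'_\beta$ add up to an integer $t\le s/2$. Appendix A and part 2 of Lemma 3 give
$$\lambda_{s-t}(PQ)\ge\lambda_s\big((P+E_\alpha)(Q+E'_\beta)\big)\ge\frac{r^2}4\lambda_s(X_\mu Y_\mu)\ge\frac{r^2\theta^2}{4s^2}=\frac{10r}s.$$
All eigenvalues of $PQ$ are at least $1$, since $P,Q\succeq I$. Therefore
$$2r+r^2\operatorname{tr}(X_\alpha Y_\beta)=\operatorname{tr}(PQ)-d\ge\frac s2\Big(\frac{10r}s-1\Big)\ge4r.$$
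It follows that $\operatorname{tr}(X_\alpha Y_\beta)\ge2/r=\theta^2/(20s)$. ∎

### C.3 Proof of Lemma 5

Let $K=\lceil e^k\rceil\le2e^k$. Call an item $i$ *light* if $\mu_i\le1/(8K)$, and let $w$ be the total mass of the light items. Fewer than $8K$ items are not light, so
$$\tfrac12\log n\le H(\mu)\le\log2+\log(8K)+w\log n\le\tfrac92k+w\log n.$$
Since $k\le(\log n)/18$, we get $w\ge1/4$.

Scan the light items in increasing order, closing a group as soon as its mass reaches $1/(8K)$. Each closed group has mass at most $1/(4K)$. We therefore obtain at least $K$ groups $J_1<\dots<J_K$, each of mass at least $1/(8K)\ge e^{-k}/16$.

Let $\bar x_a$ and $\bar y_a$ be the means of $x_i$ and $y_i$ under $\mu^{J_a}$. They have norm at most $1$. For $a\ne a'$, every score on $J_a\times J_{a'}$ has the sign of $a-a'$. Applying Hilbert's inequality in each coordinate and then Cauchy–Schwarz, we get
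$$\sum_{a\ne a'}\frac{|\langle\bar x_a,\bar y_{a'}\rangle|}{|a-a'|}=\sum_{a\ne a'}\frac{\langle\bar x_a,\bar y_{a'}\rangle}{a-a'}\le\pi K.$$
On the other hand,
$$\sum_{a\ne a'}\frac1{|a-a'|}=2K\Big(\sum_{l=1}^K\frac1l-1\Big)\ge2K\Big(\log K-\frac12\Big)\ge Kk.$$
So some pair $a\ne a'$ has $|\langle\bar x_a,\bar y_{a'}\rangle|\le\pi/k$. Because the sign is constant, this quantity equals the mean absolute score on $J_a\times J_{a'}$. Take $J=J_a$ and $J'=J_{a'}$. ∎

### C.4 Proof of Lemma 6

Take $J,J'$ from Lemma 5, and let $\kappa\in\{-1,1\}$ be the sign of the scores on $J\times J'$. On this rectangle put
$$W_{ij}=\kappa\langle x_i,y_j\rangle\ge0,\qquad \nu=\mu^J\otimes\mu^{J'}.$$
By Jensen's inequality, $\mathcal Z:=\mathbb E_\nu e^{-kW}\ge e^{-\pi}$.

Define a law $\mathbb P$ on triples $(i,j,g)$ by
$$\mathbb P(i,j)=\frac{\nu_{ij}\,e^{-kW_{ij}}}{\mathcal Z},\qquad g\mid(i,j)\sim\mathcal N\big(\sqrt k\,(x_i-\kappa y_j),\,I_d\big).$$
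Since $\|x_i-\kappa y_j\|^2=2-2W_{ij}$, the terms involving $W_{ij}$ cancel in the joint density. That density is proportional to
$$e^{-\|g\|^2/2}\cdot\mu_i^J\,e^{\sqrt k\langle g,x_i\rangle}\cdot\mu_j^{J'}e^{-\kappa\sqrt k\langle g,y_j\rangle}.$$
Hence $i$ and $j$ are independent given $g$. Denote their conditional laws by $\alpha_g$ and $\beta_g$.

**Bounding the second moment.** By conditional independence,
$$\mathbb E_g\operatorname{tr}(X_{\alpha_g}Y_{\beta_g})=\mathbb E_{\mathbb P}W_{ij}^2\le e^{\pi}\max_{w\ge0}w^2e^{-kw}=\frac{4e^{\pi-2}}{k^2}\le\frac{13}{k^2}. \tag{C.4}$$

**Bounding the relative entropy.** Expand $\mathrm{KL}(\mathbb P\,\|\,\nu\otimes\mathcal N(0,I_d))$ by the chain rule in two ways. Conditioning on $(i,j)$ shows that it is at most
$$\log(1/\mathcal Z)+\frac k2\,\mathbb E_{\mathbb P}\|x_i-\kappa y_j\|^2\le\pi+k.$$
Conditioning on $g$ shows that it is at least
$$\mathbb E_g\big[\mathrm{KL}(\alpha_g\|\mu^J)+\mathrm{KL}(\beta_g\|\mu^{J'})\big].$$
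Replacing $\mu^J$ by $\mu$ adds $\log(1/\mu(J))\le k+\log16$, and likewise for $J'$. As $k\ge1$, we obtain
$$\mathbb E_g\big[\mathrm{KL}(\alpha_g\|\mu)+\mathrm{KL}(\beta_g\|\mu)\big]\le3k+\pi+2\log16\le12k. \tag{C.5}$$

By (C.4) and (C.5), some $g$ satisfies
$$\frac{k^2}{13}\operatorname{tr}(X_{\alpha_g}Y_{\beta_g})+\frac{\mathrm{KL}(\alpha_g\|\mu)+\mathrm{KL}(\beta_g\|\mu)}{12k}\le2.$$
Both terms are nonnegative, so $\alpha=\alpha_g$ and $\beta=\beta_g$ have the stated properties. ∎
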